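# Leave-One-Out Learning with Log-Loss: The Second-Order Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fogel and Feder introduced the leave-one-out regret for batch learning of individual sequences under log-loss. For hypotheses that split the features into two groups by a class of VC-dimension $d$, they gave the rate $\frac{d\log N}{N}+o\left(\frac{\log N}{N}\right)$. We find the next term. With $K$ groups, $m$ outcomes and $k=(K-1)(m-1)$, the worst-case min-max regret is
$$\frac{d\log N+\max\{k/2-1,\,0\}\log\log N+O(1)}{N}$$
whenever $k\ne2$. For $k=2$ the numerator has an additional term of exact order $\log\log\log N$. The result allows repeated features and holds for test sets of every size up to $N/4$. For deterministic binary classes, we identify the hardest class for every $N$, and show that its leave-one-out regret is $(d\log N-d\log\log N+o(1))/N$.

**Index Terms:** Leave-one-out, log-loss, individual sequences, VC-dimension.

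## I. Introduction

In the individual setting of batch learning, the data is an arbitrary sequence of $N$ examples. Fogel and Feder [1] proposed to hide each outcome in turn, predict it from the other examples, and compare the average log-loss to that of the best hypothesis in hindsight. Their main result concerns hypotheses that partition the features into two groups and use one outcome distribution in each group. It states that the min-max regret is at most about $d\log(N)/N$, where $d$ is the VC-dimension of the partitions. Their lower bound agrees with this up to $o(\log(N)/N)$.

The leading term is the cost of choosing one of $N^d$ partitions. It does not show the cost of fitting the distributions within the groups. For a known partition that cost is $O(1/N)$, and one might expect the two costs to add.

We show that, in the worst case, they add only for two groups and binary outcomes. In every other case an unbounded interaction term appears. It is governed by $k=(K-1)(m-1)$, the number of degrees of freedom in a test of independence between group and outcome. We prove matching upper and lower bounds on this term.

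## II. Previous Works

### A. Online and Leave-One-Out Prediction

With known features, the cumulative min-max regret of online prediction is the logarithm of Shtarkov's sum [2]. It bounds $N$ times the leave-one-out regret, but it charges about $\frac12\log N$ for each continuous parameter, so it misses even the leading constant here. Online prediction for two-group classes with random features is studied in [3], [4].

Leave-one-out guarantees go back to the one-inclusion graph [5] for the 0-1 loss, and to [6] for several parametric problems. Among recent works, Qian and Xu [7] prove bounds with a multiplicative factor on the reference loss, and Gao and Qian [8] determine the regret of proper rules for bounded losses up to constant factors. The closest work is [1], to which we return in Section VIII.

### B. Related Techniques

The dual of our problem involves the erasure entropy of [9]. Reducing correlations by conditioning is an established idea [10], [11], [12]. In particular, Austin [11] decomposes measures of small dual total correlation into nearly product measures. We condition on resampled coordinates, in order to lose little erasure entropy.

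Tails of the multinomial likelihood ratio are well studied for i.i.d. data [13], [14], [15]. We need the polynomial prefactor uniformly over independent, non-identical data, and we obtain it with van der Corput's differencing [16] and Esseen's smoothing method [17]. Our lower bound uses the polynomial designs of [18], with windows of logarithmic length as in the theory of scan statistics [19]. For deterministic classes we use a weighted form of the shifting argument in [20].

## III. Contributions and Paper Outline

We treat three settings:

1. *Deterministic binary classes.* The "$d$-unique-values" class of [1] is exactly the hardest class of VC-dimension $d$. We compute its regret up to $o(1/N)$.
2. *General classes.* We bound the regret by Shtarkov's variational formula with a penalty on dependence between the outcomes.
3. *Probabilistic $K$-group classes.* Our main result, Theorem 3, gives the worst-case regret up to $O(1/N)$ for $k\ne2$, and the order of the second term for $k=2$. It covers repeated features and larger test sets, both left open in [1].

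Section IV defines the problem, and Sections V–VII treat the three settings. Section VIII compares the results with [1], and Section IX concludes. The proofs are in the appendix.

## IV. Formal Problem Definition and Notations

Fix features $x^N$, not necessarily distinct, and let $\mathcal Y=\{0,\dots,m-1\}$. For $y\in\mathcal Y^N$ put $\hat p(y)=\sup_{\theta\in\Theta}\prod_t p_\theta(y_t|x_t)$. Let $T$ be a uniformly random set of $\ell$ test indices. The learner knows $x^N$ and assigns a probability $q_T(y_T|y_{T^c})$ to the test outcomes. The min-max regret per test example is
$$R^*_\ell(x^N,\Theta)=\min_q\max_{y:\,\hat p(y)>0}\left\{\frac1N\log\hat p(y)-\frac1\ell\,\mathbb E_T\log q_T(y_T|y_{T^c})\right\}.$$

For $\ell=1$ this is the regret of [1]. Letting $q$ depend on the indices does not help when features repeat: by convexity, an optimal learner can be averaged over the permutations that preserve $x^N$.

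Against a prior $\pi$ on $\{y:\hat p(y)>0\}$, the best learner uses the conditional distributions of $\pi$. The minimax theorem therefore gives, with $Y\sim\pi$,
$$NR^*_\ell=\max_\pi\Phi(\pi),\qquad \Phi(\pi)=\frac N\ell\,\mathbb E_T H(Y_T|Y_{T^c})+\mathbb E\log\hat p(Y).\tag{1}$$

### A. Notations

| Symbol | Meaning |
|---|---|
| $\Psi(\pi)$ | $H(Y)+\mathbb E\log\hat p(Y)$ |
| $\mathrm{TC}(\pi)$ | Total correlation, $\sum_tH(Y_t)-H(Y)$ |
| $c,\ C$ | Positive constants that may change between occurrences |
| $a\asymp b$ | $cb\le a\le Cb$ |

Logarithms are natural, and $s_+=\max\{s,0\}$. Constants depend only on $K$ and $m$ unless stated otherwise.

## V. Deterministic Hypothesis Classes

**Setting:** Let $m=2$, $\ell=1$ and $p_\theta(y|x)\in\{0,1\}$. On distinct features, the $d$-unique-values class realizes exactly the sequences with at most $d$ ones. Denote its min-max regret by $B_{N,d}$.

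**Results:**

**Theorem 1.** *For $1\le d\le N$, every deterministic class of VC-dimension at most $d$ satisfies $R_1^*\le B_{N,d}$. For fixed $d$,*
$$NB_{N,d}=d\log N-d\log\log N+o(1).$$

The proof shifts the mass of a prior toward the all-zero sequence, and shows that this never decreases $\Phi$.

## VI. General Hypothesis Classes

**Setting:** Let $\Theta$ be arbitrary. The logarithm of Shtarkov's sum equals $\max_\pi\Psi(\pi)$, and $\Phi\le\Psi$.

**Results:** For the leave-one-out regret, priors with dependent outcomes can be penalized.

**Theorem 2.** *For every class, every $\ell\le N/4$ and every $b\ge1$,*
$$NR^*_\ell\le\max_\pi\big\{\Psi(\pi)-b\log(1+\mathrm{TC}(\pi))\big\}+9b\log(216b)+1.$$

The additive term depends on neither $N$ nor the class. This lets us turn tail bounds for independent outcomes into guarantees for individual sequences at a cost of $O(1/N)$.

## VII. Probabilistic Hypothesis Classes

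**Setting:** Let $\mathcal G$ be a class of partitions $g:\mathcal X\to\{0,\dots,K-1\}$. A hypothesis consists of $g\in\mathcal G$ and arbitrary distributions $p_0,\dots,p_{K-1}$ on $\mathcal Y$. It predicts $p_{g(x)}(y)$.

The *dimension* of $\mathcal G$ is its Natarajan dimension. This is the largest number of features at which one can prescribe two different groups each, so that $\mathcal G$ realizes every combination. For $K=2$ it is the VC-dimension. A class of dimension $d$ induces at most $n^dK^{2d}$ partitions on $n$ features [21, Lemma 29.4].

Let $\mathcal R_{N,\ell}$ be the supremum of $R^*_\ell$ over all $x^N$ and all classes of dimension at most $d$.

**Main Results:**

**Theorem 3.** *Fix $d\ge1$ and $K,m\ge2$, and let $k=(K-1)(m-1)$. As $N\to\infty$, uniformly in $1\le\ell\le N/4$,*
$$N\mathcal R_{N,\ell}=d\log N+\begin{cases}O(1),&k=1,\\ \xi_{N,\ell},&k=2,\\ \left(\frac k2-1\right)\log\log N+O(1),&k\ge3,\end{cases}$$
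*where $\frac12\log\log\log N-O(1)\le\xi_{N,\ell}\le3\log\log\log N+O(1)$.*

Theorem 3 follows from the next two theorems. For $s\ge0$ define $\chi_k$ and $\underline\chi_k$ by:

| | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| $\chi_k(s)$ | $1$ | $\log^3(e+s)$ | $(1+s)^{k/2-1}$ |
| $\underline\chi_k(s)$ | $1$ | $\log^{1/2}(e+s)$ | $(1+s)^{k/2-1}$ |

**Theorem 4.** *Suppose that $\mathcal G$ has dimension at most $d$, where $d\geq 1$, and induces $M$ partitions on $x^N$. Then for $\ell\le N/4$,*
$$NR^*_\ell\le\log M+\log\chi_k(\log M)+C\log(2d).$$

By Theorem 2, it is enough to control the likelihood ratio against product measures. Under a product measure, $m-1$ of the $K(m-1)$ parameters fluctuate only on their usual statistical scale, simultaneously for all partitions. A tail bound for the other $k$ parameters gives $\chi_k$.

**Theorem 5.** *For every $d,K,m$ as in Theorem 3 there is one class of dimension at most $d$ with the following property. For all large $N$ there are distinct features $x^N$ such that, for every $\ell$,*
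$$NR^*_\ell\ge d\log N+\log\underline\chi_k(\log N)-O(1).$$

The construction has order $N^d$ partitions, whose likelihoods are nearly independent under uniformly random outcomes.

**Discussion:** The maximum of $N^d$ independent variables $\frac12\chi^2$, each with $k$ degrees of freedom, is about $d\log N+(k/2-1)\log\log N$. This explains the case $k\ge3$. For $k\le2$ that heuristic is too small, because empirical distributions near the boundary of the simplex dominate.

## VIII. Comparison To The Earlier Bound

For two groups, Theorem 3 gives a second term of $O(1)$ for $m=2$, of order $\log\log\log N$ for $m=3$, and $\frac{m-3}2\log\log N$ for $m\ge4$. This confirms and sharpens the rate in the abstract of [1].

Theorem 9 of [1] states the smaller remainder $o(1/N)$, and its proof, written for general $m$, concludes with $O(1/N)$. By Theorem 5, neither remainder is valid for $m\ge3$. That proof aggregates leave-one-out experts with exponential weights. The aggregation bound needs the weight at position $t$ to reflect the expert's losses at earlier positions, and those losses depend on the hidden outcome $y_t$.

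For binary outcomes, Theorem 4 and the Sauer–Shelah lemma give, for $N\ge d$,
$$NR^*_\ell\le d\log(eN/d)+C\log(2d).$$
This is below $d\log N$ once $d$ exceeds an absolute constant. Theorems 1 and 3 also separate deterministic from probabilistic binary classes, which have the same rate in [1]. Their worst-case regrets differ by $(d\log\log N+O(1))/N$.

## IX. Conclusions and Future Work

We determined the worst-case regret of $K$-group classes up to $O(1/N)$, except when $(K,m)$ is $(2,3)$ or $(3,2)$. In those two cases the coefficient of $\log\log\log N$ lies between $\frac12$ and $3$, and its value remains open. Our upper bound is proved through the dual problem, so finding an efficient learner that attains it is also open.

## Appendix: Proofs

### Proof of Theorem 1

Let $F(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. For a prior on realizable sequences, $\Phi(\pi)$ is the sum of $F(\pi(y),\pi(y'))$ over the edges $\{y,y'\}$ of the cube. The function $F$ is symmetric and $\partial_a\partial_bF=1/(a+b)>0$. Hence
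$$F(a\vee a',b\vee b')+F(a\wedge a',b\wedge b')\ge F(a,b)+F(a',b').$$

Fix a coordinate $t$. On each edge in direction $t$, swap the two masses if needed so that the larger is at $y_t=0$. These edges keep their contributions. The other edges come in parallel pairs, to which the inequality applies. So the sum does not decrease. The support undergoes the usual down-shift, which does not increase its VC-dimension [20].

Each nontrivial shift permutes the masses and lowers the expected number of ones, so repeated shifting terminates. The final support is closed downward and has VC-dimension at most $d$. Its sequences therefore have at most $d$ ones. By (1), $R_1^*\le B_{N,d}$.

To compute $B_{N,d}$, we may take a symmetric learner. Let $q_i$ be its probability for a one after seeing $i$ ones. As in [1], its total loss on a sequence with $i$ ones is
$$r_i=-i\log q_{i-1}-(N-i)\log(1-q_i),$$
where the first term is absent for $i=0$. Take $q_d=0$, and $q_i=a/N$ for $i<d$, with $a=\log N-2\log\log N$. For large $N$, every $r_i$ is at most $d\log(N/a)=d\log N-d\log\log N+o(1)$.

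Conversely, an optimal learner has all $r_i\le d\log N$, so $q_i\le d\log N/(N-d)$. Then
$$d\log N\ge r_{d-1}\ge(d-1)\log N-O(\log\log N)+(N-d)q_{d-1}.$$
Thus $q_{d-1}\le(1+o(1))\log(N)/N$, and $r_d\ge-d\log q_{d-1}$ gives the lower bound. ∎

### Proof of Theorem 2

**Notations:** Given $\pi$, let $e_i$ be the average of $H(Y_t|Y_S)$ over sets $S$ of size $i$ and indices $t\notin S$. Then $e_0\ge\dots\ge e_{N-1}$. Let $\bar e$ be the mean of the last $\ell$ terms. The chain rule gives $H(Y)=\sum_ie_i$ and $\mathbb E_TH(Y_T|Y_{T^c})=\ell\bar e$. Put
$$\Delta=\Psi-\Phi=\sum_{i<N-\ell}(e_i-\bar e),\qquad\Gamma=N(e_0-\bar e)=\mathrm{TC}+\Delta.$$
By monotonicity,
$$0\le e_i-\bar e\le\Delta/(i+1)\qquad(i<N-\ell).\tag{2}$$

**General Idea:** We construct side information that reduces $\Gamma$ and barely changes $\Phi$. It follows that some nearly optimal prior has $\Gamma$ bounded by a polynomial in $\Delta$.

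**Side Information:** Fix $0<\beta\le1/8$. Let $u=\lfloor\beta N\rfloor$ and $a_s=e_s+\dots+e_{s+u-1}$. Put $s_0=\lceil N/4\rceil$ and $J=\lfloor N/(4\ell)\rfloor\ge N/(8\ell)$. Since $s_0+J\ell+u-1<N-\ell$, (2) gives $a_{s_0}-a_{s_0+J\ell}\le4\beta\Delta$. So some $s\in\{s_0+\ell,s_0+2\ell,\dots,s_0+J\ell\}$ satisfies
$$a_{s-\ell}-a_s\le32\beta\Delta\ell/N.\tag{3}$$

Place the indices on a circle in uniformly random order. Cover the circle by four fixed arcs $S_1,\dots,S_4$ of length $s$, and let $U_j$ be the $u$ indices that follow $S_j$. Given $Y$ and the order, draw $W_j$ from the conditional law of $Y_{U_j}$ given $Y_{S_j}$, independently for $j=1,\dots,4$. Let $W$ consist of the order and $W_1,\dots,W_4$.

For a fixed order, $(Y_{S_j},W_j)$ has the law of $(Y_{S_j},Y_{U_j})$. Every index lies in some $S_j$, so by (2),
$$\sum_tH(Y_t|W)\le Ne_u\le N\bar e+\Delta/\beta.$$
For a fixed order and a fixed $T$, conditional independence gives
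$$I(Y_T;W_1,\dots,W_4\mid Y_{T^c})\le\sum_{j=1}^4\big[H(W_j|Y_{S_j\setminus T})-H(W_j|Y_{S_j})\big].$$
Given their sizes, $S_j\setminus T$ and $U_j$ are uniformly random disjoint sets, and $|S_j\setminus T|\ge s-\ell$. So the right side averages to at most $4(a_{s-\ell}-a_s)$. By (3), the posterior $\pi_W$ satisfies
$$\mathbb E\,\Phi(\pi_W)\ge\Phi(\pi)-128\beta\Delta,\qquad\mathbb E\,\Gamma(\pi_W)\le\frac\Delta\beta+128\beta\Delta\le\frac{3\Delta}\beta.\tag{4}$$

**Choice of the Prior:** Let $\pi$ maximize the continuous function $\Phi+(1+\Gamma)^{-1/2}$. By (1), $NR^*_\ell\le\Phi(\pi)+1$. Compare $\pi$ with its posteriors. By (4) and Jensen's inequality,
$$(1+3\Delta/\beta)^{-1/2}\le128\beta\Delta+(1+\Gamma)^{-1/2}.$$
Take $\beta=\frac18(1+\Gamma)^{-2/3}$. The left side is at least $(1+\Gamma)^{-1/3}(1+24\Delta)^{-1/2}$, and the right side is at most $(1+\Gamma)^{-1/2}(1+24\Delta)$. Hence $1+\mathrm{TC}\le1+\Gamma\le(1+24\Delta)^9$, and
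$$\Phi=\Psi-\Delta\le\Psi-b\log(1+\mathrm{TC})+\big[9b\log(1+24\Delta)-\Delta\big].$$
The bracket is at most $9b\log(216b)$. ∎

### Proof of Theorem 3

Use $M\le N^dK^{2d}$ in Theorem 4, and combine with Theorem 5. ∎

### A Tail Bound for Independent Outcomes

A *block model* divides the coordinates into at most $Km$ nonempty blocks. Block $j$ has $n_j$ coordinates and an alphabet of $m_j\le m$ letters. The model has $\kappa=\sum_j(m_j-1)$ parameters. The *table* of a sequence lists the count $\nu_{ja}$ of each letter $a$ in each block $j$. The maximized likelihood is $P(y)=\prod_{j,a}(\nu_{ja}/n_j)^{\nu_{ja}}$.

**Lemma 1.** *For a block model with $\kappa\le k$, any product measure $Q$ and any real $s$, the variable $Z=\log(P(Y)/Q(Y))$ satisfies*
$$Q(Z\ge s)\le Ce^{-s}\chi_k(s_+).$$

*Proof.* The case $\kappa=0$ is trivial, and $\chi_\kappa\le C\chi_k$ otherwise. So we prove the bound with $\chi_\kappa$, for $\kappa\ge1$. We may assume that $Q$ has full support, by approximating $Q$ and replacing $s$ with $s-1$.

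**Volume Bounds:** Regard $P$ as a measure. By Stirling's formula, the sequences with a given table have mass
$$\asymp\prod_j\Big(\sqrt{n_j}\prod_a(1+\nu_{ja})^{-1/2}\Big).\tag{5}$$
Let $\lambda_{ja}=\mathbb E_Q\nu_{ja}$, and let $\mathcal B_r$ be the event that $|\sqrt{\nu_{ja}}-\sqrt{\lambda_{ja}}|\le r$ for all $j,a$. Then
$$P(\mathcal B_r)\le C(1+r)^\kappa,\qquad Q(\mathcal B_r^c)\le Ce^{-r^2}.\tag{6}$$
For the first bound, cancel $\sqrt{n_j}$ in (5) against a most frequent letter and sum over the other counts. The second is Chernoff's bound together with $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$. Consequently, for $x\ge0$,
$$P(Z\le x)\le P(\mathcal B_{\sqrt x})+e^xQ(\mathcal B_{\sqrt x}^c)\le C(1+x)^{\kappa/2}.\tag{7}$$

Fix $s\ge2$ and $I=[s,s+1]$. It suffices to prove
$$P(\mathcal B_{\sqrt s}\cap\{Z\in I\})\le C\chi_\kappa(s).\tag{8}$$
Indeed, (6) and (8) give $Q(Z\in I)\le Ce^{-s}\chi_\kappa(s)$, which we sum over consecutive intervals. For $s<2$ the lemma is trivial.

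In (8) we may restrict to sequences in which a prescribed *base letter* is most frequent in each block. Write $\nu=(\nu_1,\dots,\nu_\kappa)$ for the counts of the other letters.

**Scales:** Let $\eta=1/(12m)$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[1,1+\eta]$ and is supported in $[1-\eta,1+2\eta]$. Consider vectors $\mu$ with entries in $\{0,1,1+\eta,(1+\eta)^2,\dots\}$. Put $\psi_\mu(\nu)=\prod_i\psi(\nu_i/\mu_i)$, where a factor with $\mu_i=0$ means $\mathbf 1\{\nu_i=0\}$.

Call $\mu$ *active* if $\prod_i[\mu_i,(1+\eta)\mu_i]$ contains the counts of one of our sequences in $\mathcal B_{\sqrt s}$. For active $\mu$, the entries belonging to block $j$ sum to at most $(1-1/m)n_j$. So the base count is at least $n_j/(2m)$ throughout the support of $\psi_\mu$.

Let $\mathcal L_\nu$ be the law of $Z$ for a uniformly random sequence with counts $\nu$. Define
$$w_\mu=\prod_i(1+\mu_i)^{-1/2}\sum_\nu\psi_\mu(\nu)\mathcal L_\nu,\qquad w=\sum_{\mu\text{ active}}w_\mu.$$
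By (5), it suffices to show $w(I)\le C\chi_\kappa(s)$. The supports of the $\psi_\mu$ have bounded overlap, so (5) and (7) also give
$$w((-\infty,x])\le C(1+x)^{\kappa/2}\qquad(x\ge0).\tag{9}$$

**Differencing:** Fix an active $\mu$. Order each block uniformly at random, and reserve disjoint runs of $\lfloor(1+2\eta)\mu_i\rfloor$ positions for its non-base letters. Put letter $i$ in the first $\nu_i$ positions of its run, and the base letter everywhere else. This sequence is uniform given $\nu$, and its value of $Z$ is
$$X(\nu)=f(\nu)+\text{const}+\sum_i\ \sum_{t\text{ carrying }i}\alpha_{i,t},\qquad\alpha_{i,t}=\log\frac{Q_t(\text{base})}{Q_t(i)}.$$
Here $f(\nu)=\sum_{j,a}\nu_{ja}\log\nu_{ja}$, including the base counts. The Fourier transform of $w_\mu$ is $\widetilde w_\mu=\mathbb EG_\mu$, where
$$G_\mu(\omega)=\prod_i(1+\mu_i)^{-1/2}\sum_\nu\psi_\mu(\nu)e^{\mathrm i\omega X(\nu)}.$$
We claim that
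$$\mathbb E|G_\mu(\omega)|^2\le C\prod_i\min\{1+\mu_i,\ 1/|\omega|\}\qquad(0<|\omega|\le1).\tag{10}$$

By exchangeability of the positions, the law of the random part of $X(\nu+h)-X(\nu)$ depends only on $h$. Expanding the square therefore bounds the left side of (10) by $\prod_i(1+\mu_i)^{-1}\sum_h|S_h|$, where
$$S_h=\sum_\nu\psi_\mu(\nu)\psi_\mu(\nu+h)e^{\mathrm i\omega(f(\nu+h)-f(\nu))}.$$
This sum does not involve $Q$. It vanishes unless $|h_i|\le3\eta\mu_i$ for all $i$.

Let $h\ne0$. Take the block containing the largest $|h_i|$, and let $h_*$ be the change in its base count. The changes in a block sum to zero. So some letter $i$ of this block has $h_ih_*\le0$ and $|h_i|\ge\max\{\|h\|_\infty,|h_*|\}/m$.

Sum first over $x=\nu_i$, and write the base count as $n'-x$. The phase $\varphi$ satisfies
$$\varphi'(x)=\omega\left[\log\Big(1+\frac{h_i}x\Big)-\log\Big(1+\frac{h_*}{n'-x}\Big)\right].$$
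The two terms cannot cancel, because $h_ih_*\le0$. On the support of the summand we thus have
$$c|\omega h_i|/\mu_i\le|\varphi'|\le1,\qquad|\varphi^{(r)}|\le C_r|\omega h_i|/\mu_i^r\quad(r\ge1).$$
The amplitude is supported on an interval of length $O(\mu_i)$, and its $r$-th derivative is $O(\mu_i^{-r})$. Apply Poisson summation, and integrate by parts $2\kappa$ times. The integral with phase $\varphi(x)-2\pi lx$ is at most $C\mu_i((1+|l|)|\omega h_i|)^{-2\kappa}$. Summing over $l\in\mathbb Z$ and the other counts, and also using the trivial bound, gives
$$|S_h|\le C(1+|\omega|\|h\|_\infty)^{-2\kappa}\prod_i(1+\mu_i)\le C\prod_i\frac{1+\mu_i}{(1+|\omega h_i|)^2}.$$
This holds for $h=0$ too. Summing over $h$ proves (10).

From now on, fix a nonnegative Schwartz function $F$ with $F\ge1$ on $[0,1]$ and with $\widetilde F$ supported in $[-1,1]$.

**The Case $\kappa\ge2$:** If $\lambda_i\ge4s$, only $O(1)$ values of $\mu_i$ occur in active vectors. Otherwise all such values are at most $9s$. Summing the square root of (10) over the scales gives
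$$|\widetilde w(\omega)|\le C|\omega|^{-\kappa/2}\log^\kappa(2+s|\omega|).$$

Let $\zeta$ be smooth, equal to $1$ on $[-1,1]$, and supported in $[-2,2]$. Write $F=F_1+F_2$ with $\widetilde F_1(\omega)=\widetilde F(\omega)\zeta(s\omega)$. Then $|F_1(x)|\le Cs^{-1}(1+|x|/s)^{-\kappa}$. Summing (9) over dyadic ranges gives $\int|F_1(x-s)|\,dw(x)\le Cs^{\kappa/2-1}$. Applying Fourier inversion to $F_2$, we obtain
$$w(I)\le\int F(x-s)\,dw(x)\le Cs^{\kappa/2-1}\left(1+\int_1^sv^{-\kappa/2}\log^\kappa(2+v)\,dv\right)\le C\chi_\kappa(s).$$

**The Case $\kappa=1$:** There is one binary block, of size $n\ge2\mu$. Its run starts at the first position, and we write $\alpha_t=\alpha_{1,t}$. Using $F$ and (10),
$$w_\mu(I)\le C\int_{-1}^1|\widetilde w_\mu|\le C.$$
We may therefore discard any bounded number of scales, and assume $\mu\ge8$. Let $\gamma$ be the probability that $|\alpha_t-\alpha_{t'}|>1$ for two random distinct indices.

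*Suppose that $\gamma\mu\le\mu^{1/4}$.* For some $t_0$, at most $\gamma n$ indices $t$ have $|\alpha_t-\alpha_{t_0}|>1$. Call these exceptional. A step $X(\nu+1)-X(\nu)$ that uses any other index equals $\log(\mu/n)+\alpha_{t_0}+O(1)$. Outside a bounded number of scales, all such steps have the same sign and size greater than $1$. Then any two visits of $X$ to $I$ are separated by an exceptional step. Hence $w_\mu(I)\le C(1+\gamma\mu)/\sqrt\mu\le C\mu^{-1/4}$.

*Suppose that $\gamma\mu>\mu^{1/4}$.* Pair the first $\lfloor\mu/2\rfloor$ positions with the last $\lfloor\mu/2\rfloor$ positions. The former always carry the non-base letter, and the latter never do. Condition on the ordering up to swaps within pairs. The swaps add the same term $\sum_j\epsilon_jb_j$ to every $X(\nu)$. Here the $\epsilon_j$ are independent signs, and $b_j$ is half the difference of the two $\alpha$'s in pair $j$. By (10) and Cauchy–Schwarz,
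$$|\widetilde w_\mu(\omega)|^2\le CA(\omega)/|\omega|,\qquad A(\omega)=\mathbb E\prod_j\cos^2(\omega b_j).$$

Let $J$ count the pairs with $|b_j|>1/2$, so that $\mathbb EJ\asymp\gamma\mu$. Two given pairs both count with probability at most $\gamma^2\frac{n(n-1)}{(n-2)(n-3)}$, so $\operatorname{Var}J\le C\,\mathbb EJ$. For $|b|>1/2$ we have $\int_{-1}^1\cos^{2J}(\omega b)\,d\omega\le C(1+J)^{-1/2}$. The inequalities of Hölder and Chebyshev now give
$$\int_{-1}^1A\le C\,\mathbb E(1+J)^{-1/2}\le C(\gamma\mu)^{-1/2}.$$
Since $A\le1$, Hölder's inequality with exponents $3/2$ and $3$ yields $w_\mu(I)\le C(\int_{-1}^1 A)^{1/3}\le C\mu^{-1/24}$.

Both bounds are summable over the geometric scales, so $w(I)\le C$. ∎

### Proof of Theorem 4

**Notations:** Fix a prior $\pi$. Let $Q$ be the product of its marginals, and let $D=\mathrm{TC}(\pi)$, the relative entropy of $\pi$ with respect to $Q$. Let $P_g$ be the maximized likelihood for partition $g$. Put $Z_g=\log(P_g/Q)$ and $Z=\max_gZ_g$. Then
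$$\Psi(\pi)=\mathbb E_\pi Z-D.\tag{11}$$
For $A\subseteq\mathcal Y$, let $\nu^g_{jA}$ count the outcomes in group $j$ that belong to $A$, and let $\lambda^g_{jA}=\mathbb E_Q\nu^g_{jA}$. Define
$$\sigma_A^2=\sum_tQ_t(A)(1-Q_t(A)),\qquad\rho=1+\max_{g,j,A}\frac{|\nu^g_{jA}-\lambda^g_{jA}|}{1+\sigma_A}.$$

**Uniform Deviations:** Fix $j$ and $A$. If the sets $g^{-1}(j)$ shatter $v$ points, then $2^v\le v^dK^{2d}$. So their VC-dimension is at most $Cd^2$.

Symmetrize with an independent copy of $Y\sim Q$. Let $S$ be the set of indices where exactly one of the two outcomes lies in $A$, so that $\mathbb E|S|=2\sigma_A^2$. Given $S$, the maximal symmetrized deviation is a Rademacher supremum over a VC class on $S$. Its mean is at most $Cd\sqrt{|S|}$ [22, Sections 3.2 and 4.3]. By the bounded differences inequality, its moment generating function at $a=1/(1+\sigma_A)$ is at most
$$\exp\big(Cad\sqrt{|S|}+a^2|S|/2\big)\le\exp(Cd^2+a^2|S|).$$
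Also $\mathbb Ee^{a^2|S|}\le\exp(2\sigma_A^2(e^{a^2}-1))\le e^4$. Summing over $j$ and $A$ gives
$$\mathbb E_Qe^\rho\le e^{Cd^2}.\tag{12}$$

**Removing $m-1$ Parameters:** Fix $g$, drop the superscript, and ignore empty groups. Let the letter $c_j$ maximize $\lambda_{ja}$ over $a$. Form a multigraph on $\mathcal Y$ as follows: for each $j$ and each $a\ne c_j$, include an edge $\{c_j,a\}$ with label $j$ and weight $\lambda_{ja}$. If $\operatorname{cut}(A)$ is the total weight leaving $A$, then
$$\sigma_A^2\le\sum_j\min\{\lambda_{jA},\lambda_{jA^c}\}\le\operatorname{cut}(A).$$

Take a spanning tree of maximum weight. The *cells of group $j$* are the components left after deleting the tree edges with label $j$. All these edges meet $c_j$. So a cell $A$ not containing $c_j$ is attached by one tree edge $\{c_j,a\}$, which is a heaviest edge leaving $A$. Thus $\operatorname{cut}(A)\le Km\lambda_{ja}$. The cell containing $c_j$ is the complement of the others, so its cut is at most $Km^2\lambda_{jc_j}$. In both cases,
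$$\sigma_A^2\le C\lambda_{jA}\quad\text{for every cell }A\text{ of group }j.\tag{13}$$

Let $Y'$ record only the cell of each outcome. This is a block model with $m-1$ parameters, one for each tree edge. Given $Y'$, the outcomes are still independent under $Q$. They form a block model with one block for each occupied pair (group, cell), and with at most $K(m-1)-(m-1)=k$ parameters. Both $P_g$ and $Q$ factor accordingly, so $Z_g=Z'+Z''$, where $Z'$ is the log-likelihood ratio of $Y'$.

For $r\ge1$, (13) shows that $\rho\le r$ implies $Y'\in\mathcal B_{Cr}$. Apply Lemma 1 to $Z''$ given $Y'$. For $s\ge0$,
$$Q(\rho\le r,\ Z_g\ge s)\le Ce^{-s}\,\mathbb E_Q\big[\mathbf 1\{Y'\in\mathcal B_{Cr}\}\,e^{Z'}\chi_k((s-Z')_+)\big].$$
By (6), the part of the expectation with $Z'\ge0$ is at most $Cr^{m-1}\chi_k(s)$. The part with $Z'<0$ is at most $C\chi_k(s)$, because $\chi_k(s+x)\le\chi_k(s)(1+x)^{k+1}$ for $x\ge0$. A union bound over $g$ gives
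$$Q(\rho\le r,\ Z\ge s)\le CMr^{m-1}e^{-s}\chi_k(s).\tag{14}$$

**Change of Measure:** Let $\tau=\log M+\log\chi_k(\log M)$ and $U=(Z-\tau)_+$. Since $\chi_k(\tau)\le C\chi_k(\log M)$, (14) gives
$$Q(\rho\le r,\ U\ge x)\le Cr^{m-1}(1+x)^{k+1}e^{-x}\qquad(x\ge0).$$
Summing over unit ranges of $U$ and dyadic ranges of $\rho$ yields
$$\mathbb E_Q\big[e^U(1+U)^{-k-3}\rho^{-m}\big]\le C.\tag{15}$$

We use the entropy inequality $\mathbb E_\pi f\le D+\log\mathbb E_Qe^f$. With (12) it gives $\mathbb E_\pi\rho\le D+Cd^2$. With (15) and Jensen's inequality it gives
$$\mathbb E_\pi U\le D+C+(k+3)\log(1+\mathbb E_\pi U)+m\log(D+Cd^2).$$
This first implies $\mathbb E_\pi U\le C(D+d^2)$. Substituting back and using (11),
$$\Psi(\pi)\le\tau+\mathbb E_\pi U-D\le\tau+C\log(1+D)+C\log(2d).$$
This holds for every $\pi$. Theorem 2 with $b=\max\{C,1\}$ completes the proof. ∎

### Proof of Theorem 5

In this proof, constants may also depend on $d$.

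**General Idea:** Let the outcomes be independent and uniform. By (1), for every $\ell$,
$$NR^*_\ell\ge\mathbb EV^*,\qquad V^*=N\log m+\log\hat p(Y)\ge0.$$
Suppose that a partition puts $n$ features in each of the groups $1,\dots,K-1$. Using the uniform distribution in group $0$ and the empirical distributions in the others shows that $V^*$ is at least
$$V=\sum_{j=1}^{K-1}\sum_a\nu_{ja}\log\frac{m\nu_{ja}}n.$$
We bound the tail of $V$ from below, and then build many nearly independent copies of $V$.

**One Partition:** We claim that for each large $\tau$ there are $n\asymp\tau$ and a set $\mathcal T$ of tables such that
$$V\ge\tau\ \text{ and }\ \nu_{10}\le\frac n{4m}\ \text{ on }\mathcal T,\qquad\Pr(\mathcal T)\ge ce^{-\tau}\underline\chi_k(\tau).\tag{16}$$
For $k=1$, take $n=\lceil\tau/\log2\rceil$ and the table with no zeros.

For $k\ge2$, take $n=\lfloor\tau/\log\frac m{m-1}\rfloor$. Condition on $\nu_{10}=i$, where $1\le i\le\epsilon n$ and $\epsilon\le1/(4m)$ is a small constant. Write $V=v(i)+V'$, where
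$$v(i)=i\log\frac{mi}n+(n-i)\log\frac{m(n-i)}{(m-1)n}.$$
Then $\Pr(\nu_{10}=i)\asymp i^{-1/2}e^{-v(i)}$ and $\tau-v(i)\asymp i\log(n/i)$.

The term $V'$ is the log-likelihood ratio of the remaining $k-1$ free counts. It has minimum zero at their conditional means. Within distance $cn$ of the means, its Hessian has eigenvalues $\asymp1/n$, and each table has conditional probability $\asymp n^{-(k-1)/2}e^{-V'}$.

Let $1\le x\le c'n$, with $c'$ small. Fix $k-2$ of the counts within $c\sqrt{nx}$ of their means, and raise the last count from its mean in unit steps. The value of $V'$ starts below $x$ and passes $x+1$ within $O(\sqrt{nx})$ steps. Each step changes it by at most $C\sqrt{x/n}\le1/2$. So at least $c(nx)^{(k-2)/2}\sqrt{n/x}$ tables have $V'\in[x,x+1]$, and
$$\Pr(V'\ge x\mid\nu_{10}=i)\ge cx^{(k-3)/2}e^{-x}.$$
Let $\mathcal T=\{V\ge\tau,\ 1\le\nu_{10}\le\epsilon n\}$. Taking $x=\tau-v(i)$ gives
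$$\Pr(\mathcal T)\ge ce^{-\tau}\sum_{1\le i\le\epsilon n}i^{-1/2}\big(i\log(n/i)\big)^{(k-3)/2}.$$
The sum is at least $c\sqrt{\log n}$ for $k=2$, and at least $cn^{k/2-1}$ for $k\ge3$. This proves (16).

**The Class:** Let $\tau^*=d\log N+\log\underline\chi_k(\log N)$. For each integer $0\le r\le\lceil2\log\log N\rceil$, set aside a separate *zone* of
$$N_r=\big\lfloor(1-e^{-1/(2d)})\,e^{-r/(2d)}N\big\rfloor\ge cN/\log N$$
features. These sizes sum to at most $N$. In zone $r$, take $n$ and $\mathcal T$ from (16) with $\tau=\tau^*-r$.

Form a template of colored positions. It contains $d$ complete binary trees of depth $h=\lfloor\log_2n\rfloor$, with $L$ positions of color $1$ on each edge, where $L$ is a large constant. It also contains a *stem*, with $n-dLh$ positions of color $1$ and $n$ positions of each color $2,\dots,K-1$. The template has $B\asymp\log N$ positions. A choice of one leaf in each tree *selects* the stem and the $d$ root-to-leaf paths. This selects exactly $n$ positions of each color.

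Choose a prime $u$ between $N_r/(2B)$ and $N_r/B$. Identify the positions with distinct elements of $\mathbb F_u$, and identify $Bu$ features of the zone with the pairs (position, element of $\mathbb F_u$). A polynomial $f$ of degree less than $d$ and a choice of leaves define a partition. For each selected position $z$, it sends the feature $(z,f(z))$ to the group given by the color of $z$. It sends all other features to group $0$. The zone has $u^d2^{hd}\asymp N_r^d$ partitions.

The class consists of these partitions for all zones and all large $N$, using disjoint features for different $N$.

**Its Dimension:** Each feature has at most one possible nonzero group. So the dimension equals the VC-dimension of the supports $\{x:g(x)\ne0\}$. Suppose that $d+1$ features are shattered. They lie in a common support, and any support containing $d$ of them has the same zone and the same polynomial.

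If one of the features is in the stem, it cannot be omitted alone. Otherwise two of them lie on the same root-to-leaf path, and one that is at least as close to the root as the other cannot be omitted alone. Both cases contradict shattering, so the dimension is at most $d$.

**Second Moment:** Fix a zone. Let $A_g$ be the event that both of the following hold:

- The table of $g$ belongs to $\mathcal T$.
- On each of its $d$ paths, and for each $1\le i\le h$, the last $i$ edges carry at most $Li/(2m)$ zeros.

Given a table in $\mathcal T$, Hoeffding's inequality for sampling without replacement [23] shows that the second condition fails with probability at most $d\sum_{i\ge1}e^{-Li/(8m^2)}$. This is at most $1/2$ for large $L$. So all the events $A_g$ have the same probability $p\ge\Pr(\mathcal T)/2$. By (16), their count $S=\sum_g\mathbf 1_{A_g}$ satisfies $\mathbb ES\ge ce^{r/2}$.

Suppose that $g$ and $g'$ have the same polynomial, and that their paths in tree $j$ differ in the last $i_j$ edges. The outcomes on the new edges are independent of $A_g$. The second condition and Hoeffding's inequality give
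$$\Pr(A_{g'}|A_g)\le\prod_je^{-Li_j/(2m^2)}.$$
There are at most $\prod_j2^{i_j}$ such $g'$. For large $L$, these conditional probabilities sum to at most $C$.

Suppose next that the polynomials differ. If they agree at no position, the events are independent. At most a fraction $B/u$ of the polynomials agree with a given one at some position. For those, the supports share at most $d-1$ features, so $\Pr(A_g\cap A_{g'})\le m^{d-1}p^2$.

It follows that $\operatorname{Var}S\le C\,\mathbb ES+C(B/u)(\mathbb ES)^2$. Since $B/u=O(\log^3(N)/N)$, Chebyshev's inequality gives
$$\Pr(V^*<\tau^*-r)\le\Pr(S=0)\le Ce^{-r/2}.$$
For the last zone this bound is at most $C/\log N$. Since $V^*\ge0$,
$$\mathbb E(\tau^*-V^*)_+\le C\sum_{r\ge0}e^{-r/2}+\frac{C\tau^*}{\log N}=O(1).$$
Hence $NR^*_\ell\ge\tau^*-O(1)$. ∎
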